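# Is the Square Necessary? Lower Bounds for One-Shuffle and Monotone MapReduce Algorithms for 3-SUM, Orthogonal Vectors, and k-SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Lattanzi, Seddighin, and Stein solve Orthogonal Vectors (OV), and 3-SUM for $\epsilon\ge 1/2$, on $O(n^{2(1-\epsilon)})$ MapReduce machines with $O(n^\epsilon)$ words each. This is the square of the number of machines that can store the input. We ask whether better planning, coded messages, or more rounds can avoid the square. We prove unconditional lower bounds for two classes of algorithms, for every fixed $0<\epsilon<1$.

A *one-shuffle* algorithm for 3-SUM processes two lists jointly and the third separately, in any way it likes. The two sides exchange up to $\gamma n$ bits, for a small constant $\gamma$, and then send arbitrary messages to the reducers. The algorithm accepts if some reducer does. With false-positive probability at most $n^{-3}$, it needs $\Omega(n^{2(1-\epsilon)})$ machines. The known algorithm is therefore optimal in this class up to a constant factor.

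A *monotone* algorithm may use any number of rounds, but a machine that receives more records must still send everything it would have sent before. If it solves 3-SUM with probability $1-o(1)$, then its number of machines times its number of rounds is $\widetilde\Omega(n^{2(1-\epsilon)})$.

In both classes we determine the optimal exponent for $k$-SUM. We also prove the lower bound $\widetilde\Omega(n^{(2-9/\sqrt c)(1-\epsilon)})$ for OV in dimension $c\log n$, for fixed $c\ge300$.

## 1 Introduction

A dataset that outgrows one computer has to be spread over many. Some computations, such as sorting, then need about as many machines as it takes to store the data. Others seem to need far more, because each part of the input has to meet many other parts. Telling the two kinds apart is a basic problem in distributed data processing.

**MapReduce.** In the model of Karloff, Suri, and Vassilvitskii [14], machines with bounded memory alternate between local computation and a shuffle of key–value pairs. Hajiaghayi, Lattanzi, Seddighin, and Stein [12] fix the memory at about $n^\epsilon$ words and minimize the number of machines. For OV they cut both lists into $n^{1-\epsilon}$ sublists and assign a machine to each pair. For 3-SUM the same recipe would cost $n^{3(1-\epsilon)}$ machines. They avoid this with a planning round, in which one machine reads the endpoints of the sorted sublists and discards all but $O(n^{2(1-\epsilon)})$ subtasks.

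If so short a summary removes one factor of $n^{1-\epsilon}$, can a better plan remove another? One might also hope to gain by sending encodings instead of sublists, or by spending more rounds. Conjectures about running time do not settle this, because the machine count does not charge for local computation. Moreover, Alman and Vassilevska Williams [3] have refuted the 3-SUM conjecture.

Most known lower bounds of this kind concern joins. Afrati et al. [2] and Beame and Rashtchian [9] study one round in which input items are sent unencoded. The closest work is that of Beame, Koutris, and Suciu [8]. They allow arbitrary messages in one round, and bound the number of join answers that a machine can know. That round has no plan before it, and their bounds for more rounds require the later messages to be tuples.

For OV, Andoni, Jiang, and Weinstein [6] prove a bound with the same $1/\sqrt c$ loss as ours, for data-independent structures that store lists of points. Choudhury et al. [10] prove lower bounds for a monotone form of OV in the usual circuit model.

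**Results Overview.** We show that neither planning nor coding improves the 3-SUM algorithm of [12], as long as a reducer has to detect the solution after one shuffle. We also show that more rounds do not improve its exponent, as long as the computation is monotone. Neither proof assumes that messages consist of input items. To our knowledge, no bound polynomially larger than $n^{1-\epsilon}$ was known for 3-SUM or OV in either class.

We prove nothing about unrestricted algorithms, for which lower bounds face circuit-complexity barriers [17]. In particular, neither class allows the outputs of many reducers to be added so that they cancel. Some restriction should be expected: for small $\epsilon$ and large $c$, our bounds exceed the running times of the algebraic algorithms of [1, 3].

## 2 Our Results and Techniques

Throughout, $\epsilon\in(0,1)$, $k$ and $c$ are constants, $n$ is large, and $S=n^\epsilon$. A word has $O(\log n)$ bits. Logarithms are binary, and $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors.

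An input consists of $k$ lists $A_1,\dots,A_k$, each with at most $n$ entries. The question is whether some tuple $(x_1,\dots,x_k)$ with $x_i\in A_i$ is a *solution*. In $k$-SUM, where $k\ge3$, the entries are integers in $[0,n^{2k})$ and a solution satisfies $x_1+\dots+x_{k-1}=x_k$. In OV, $k=2$ and a solution is an orthogonal pair of 0-1 vectors.

We start with planning and coding. A **one-shuffle algorithm** has two senders and $M$ reducers, with unlimited computing power and shared random coins. Alice holds $A_1,\dots,A_{k-1}$ and Bob holds $A_k$. Each stands for any number of machines and rounds that work on those lists alone.

1. Alice and Bob run an interactive protocol. Its transcript is the *plan*.
2. Each of them sends every reducer a string of $O(S\log n)$ bits.
3. Each reducer sees the coins, the plan and its two strings, and says yes or no.

The algorithm accepts if some reducer says yes. It must accept every yes-instance with probability at least $1/2$, and every no-instance with probability at most $n^{-k}$.

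Both algorithms of [12] have this form. The one for 3-SUM has a plan of $O(n^{1-\epsilon}\log n)$ bits, and in this model it works for every $\epsilon$.

**Theorem 3.1 (restated).** *There is a constant $\gamma=\gamma(k)>0$ such that a one-shuffle algorithm for $k$-SUM with a plan of at most $\gamma n$ bits needs $\Omega(n^{(k-1)(1-\epsilon)})$ reducers.*

The limit on the plan is optimal up to a logarithmic factor, since $O(n\log n)$ bits can carry all of Bob's list.

The proof compares a random input with one in which a solution is planted. A reducer that notices the difference must regard the planted sum as unusually likely, given Alice's message. For 3-SUM, we show that $S$ words can make only $O(S^2)$ of the $n^2$ sums unusually likely. The difficulty is that the plan may be far longer than $S$ words, and that a short message may unlock much of it. We handle this by giving up a small fraction of the input positions, once for all reducers.

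We turn next to many rounds. An *item* is a pair $(i,x)$ with $x\in A_i$, and we regard the input as a set of items. A *task* is one machine in one round. A *record* is a string of $O(\log n)$ bits whose key names a task, and there is one additional record, **yes**. Identical records are merged. Once its shared coins are fixed, a **monotone algorithm** works as follows.

1. A mapper turns each item into a set of records.
2. Each task $t$ turns the set $D$ of records addressed to it into a set $\Phi_t(D)$ of records for later rounds, possibly including **yes**.
3. The functions $\Phi_t$ are arbitrary, except that $D\subseteq D'$ implies $\Phi_t(D)\subseteq\Phi_t(D')$.

A machine keeps state by sending records to itself. A run is *overloaded* if some task receives more than its capacity of $O(S)$ records. On every input, including those with fewer than $n$ entries per list, we require that with probability $1-o(1)$ the run is not overloaded and produces **yes** exactly when there is a solution.

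This class allows hashing, joins, projections, unions, and arbitrary functions of the joined values. Monotonicity is also the usual formal counterpart of computing without coordination [5].

**Theorem 4.1 (restated for 3-SUM).** *A monotone algorithm for 3-SUM has $\widetilde\Omega(n^{2(1-\epsilon)})$ tasks, whatever its number of rounds.*

A single record may depend on the whole input. Following Razborov [15] and Rossman [16], we approximate it by a record that rests on only polylogarithmically many small sets of items. A task then behaves as if it had received $\widetilde O(S)$ tuples.

### 2.1 Application to Other Problems

For $k$-SUM there are two natural algorithms: meet in the middle, or distribute the subtasks as in [12]. We show that no monotone algorithm beats the better of the two by a polynomial factor. For OV, both arguments apply once we have a suitable correlation inequality.

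**Theorem 5.1 (restated).** *Let $c\ge300$. For OV in dimension $\lfloor c\log n\rfloor$, a one-shuffle algorithm with a plan of at most $\gamma n$ bits needs $\Omega(n^{(2-9/\sqrt c)(1-\epsilon)})$ reducers. A monotone algorithm needs $\widetilde\Omega(n^{(2-9/\sqrt c)(1-\epsilon)})$ tasks.*

This exponent tends to that of [12] as $c$ grows. We do not claim that it is tight for fixed $c$.

| problem | one shuffle (reducers) | monotone (tasks) |
|---|---|---|
| 3-SUM | $2(1-\epsilon)$ | $2(1-\epsilon)$ |
| $k$-SUM | $(k-1)(1-\epsilon)$ | $\min\{(k-1)(1-\epsilon),\ \lceil k/2\rceil-\epsilon\}$ |
| OV, lower bound | $(2-9/\sqrt c)(1-\epsilon)$ | $(2-9/\sqrt c)(1-\epsilon)$ |
| OV, upper bound | $2(1-\epsilon)$ | $2(1-\epsilon)$ |

*Table 1: Exponents of $n$ at memory $O(n^\epsilon)$. The first two rows are exact. One-shuffle plans have at most $\gamma n$ bits.*

## 3 3-SUM with One Shuffle

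We treat all $k\ge3$ together.

**Theorem 3.1.** *There is a constant $\gamma=\gamma(k)>0$ such that a one-shuffle algorithm for $k$-SUM with a plan of at most $\gamma n$ bits needs $\Omega(n^{(k-1)(1-\epsilon)})$ reducers.*

We work in a setting that will also cover OV. Entries come from an abelian group $\Sigma$ of size $n^{O(1)}$, and $\nu$ is a distribution on $\Sigma^2$ with uniform marginals. The *planted tuple* $\tau=(x_1,\dots,x_k)$ has independent uniform $x_1,\dots,x_{k-1}$. Its last entry is drawn, given their sum, so that $(x_1+\dots+x_{k-1},x_k)\sim\nu$. We speak of a *planted problem* when:

- **(a)** $\tau$ is a solution with probability at least $\beta=1/(k-1)!$;
- **(b)** whenever $k-1$ coordinates are fixed, at most an $n^{-2k}$ fraction of the values of the remaining coordinate give a solution.

For $k$-SUM, let $U=n^{2k}$, identify the entries with $\Sigma=\mathbb Z_U$, and let $\nu$ be uniform on the pairs $(x,x)$. Property (b) is immediate. Property (a) holds because $\binom{U+k-2}{k-1}\ge \beta U^{k-1}$ choices of $x_1,\dots,x_{k-1}$ have integer sum below $U$.

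Define $\rho>1$ by $\rho^k=1+\beta/16$, and set $\gamma=\beta\ln\rho/16$.

### 3.1 Neutralizing the Plan

Call $\mathcal X\subseteq\Sigma^L$ *dense outside* $I\subseteq[L]$ if a uniform $W\in\mathcal X$ satisfies
$$\Pr[W_J=z]\le(\rho/|\Sigma|)^{|J|}\qquad\text{for all }J\subseteq[L]\setminus I,\ z\in\Sigma^J.$$
An event that depends on $j$ positions outside $I$ is then at most $\rho^j$ times as likely as it is for uniform entries. The following is the density-restoring partition of Göös, Pitassi, and Watson [11], with our parameters.

**Lemma 3.2.** *Every nonempty $\mathcal X\subseteq\Sigma^L$ has a partition into parts, each dense outside its own set $I$, such that the part containing a uniform element of $\mathcal X$ satisfies*
$$\mathbb E|I|\le\frac{\ln(|\Sigma|^L/|\mathcal X|)+1}{\ln\rho}.$$

**Proof.** Let $\mathcal Y$ be the set of elements not yet assigned. Choose a maximal $I$ for which some $z$ has $\Pr_{W\in\mathcal Y}[W_I=z]\ge(\rho/|\Sigma|)^{|I|}$. The empty set qualifies, so such an $I$ exists. Make $\{W\in\mathcal Y:W_I=z\}$ a part, and repeat.

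The part is dense outside $I$ by maximality. It has at most $|\Sigma|^{L-|I|}$ elements, so $\rho^{|I|}\le|\Sigma|^L/|\mathcal Y|$. Finally, the average of $\ln(|\mathcal X|/|\mathcal Y|)$ over the elements of $\mathcal X$ is at most $\int_0^1\ln(1/u)\,du=1$. ∎

### 3.2 What a Message Reveals

Consider a sender who holds $m\le k-1$ lists of length $n$. Suppose that the sender's input $W$ is uniform on a set that is dense outside $I$. A *choice* consists of one position in each list, and it is *free* if it avoids $I$. Mark a uniform choice, independently of $W$, and let $X$ be the sum of its entries.

Let $V$ be an $s$-bit function of $W$, where $S\le s=O(S\log n)$. Define
$$f(x)=|\Sigma|\Pr[\text{free},X=x],\qquad f_v(x)=|\Sigma|\Pr[\text{free},X=x\mid V=v].$$
These functions have mean at most 1 over $\Sigma$. Density and a union bound give
$$f(x)\le\rho^k\ \text{ for all }x,\qquad \mathbb E_x f(x)\ge1-|I|/n.\tag{1}$$

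**Lemma 3.3.** $\Pr[\text{free},\ f_V(X)>S]=O((S/n)^m)$.

**Proof.** We count high moments, as in upper-tail bounds for subgraph counts [13]. Put $r=\lceil4s/\log S\rceil=O(S)$. Fix $T\subseteq\Sigma$ of density $\pi$, and let $N_T$ be the number of free choices whose sum lies in $T$.

Consider sequences of $r$ such choices in which each choice uses a position that no earlier one uses. At any step, at most $r^m$ choices use only old positions. So there are at least $(N_T-r^m)_+^r$ sequences.

On the other hand, there are at most $n^{mr}$ candidate sequences of free choices with a new position at every step. For uniform entries, all the sums of a candidate lie in $T$ with probability $\pi^r$. This event depends on at most $mr$ positions outside $I$, and $\rho^m\le2$. Therefore
$$\mathbb E\,(N_T-r^m)_+^r\le(2\pi n^m)^r.$$

Let $v$ have probability at least $2^{-2s}$. By Jensen's inequality,
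$$\mathbb E[N_T\mid V=v]\le r^m+2^{2s/r}\cdot2\pi n^m\le r^m+2\sqrt S\,\pi n^m.$$
Take $T=\{x:f_v(x)>S\}$ and write $w=\Pr[\text{free},X\in T\mid V=v]$. Then $w=\mathbb E[N_T\mid V=v]/n^m$ and $w\ge S\pi$. Hence $w\le(r/n)^m+2w/\sqrt S$, which gives $w\le2(r/n)^m$.

The remaining values $v$ have total probability at most $2^{-s}$, which is negligible. ∎

### 3.3 Counting the Reducers

**Lemma 3.4.** *Suppose that a one-shuffle algorithm with $M$ reducers and a plan of at most $\gamma n$ bits solves a planted problem. Then there are $F,G:\Sigma\to[0,2]$, with means $O((S/n)^{k-1})$ and $O(S/n)$ respectively, such that*
$$M\Big(\mathbb E_{(x,y)\sim\nu}F(x)G(y)+4Sn^{-k}\Big)\ge\beta/4.$$

**Proof.** Under the measure $\mathbb P$, draw the coins, draw $kn$ independent uniform entries, and mark a uniform position in each list. Let $X$ be the sum of Alice's marked entries, and let $Y$ be Bob's marked entry. Let $\mathbb Q$ have density $|\Sigma|^2\nu(X,Y)$ with respect to $\mathbb P$. Under $\mathbb Q$ the marked entries form a planted tuple. By (a) and (b),
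$$\mathbb Q[\text{accept}]\ge\beta/2,\qquad\mathbb P[\text{accept}]\le2n^{-k}.\tag{2}$$

For fixed coins, the plan partitions the inputs into at most $2^{\gamma n}$ rectangles. Apply Lemma 3.2 to both sides of each rectangle. A *cell* consists of the coins and a product of two parts of one rectangle. Under $\mathbb P$, Alice's and Bob's inputs are independent given the cell.

Let $I$ be the union of the cell's two exceptional sets, and let "free" mean that no mark lies in $I$. The plan has entropy at most $\gamma n$ bits, so
$$\mathbb E_{\mathbb P}|I|\le\frac{\gamma n\ln2+2}{\ln\rho}\le\frac{\beta n}{16}.$$

We first show that the marks are usually free under $\mathbb Q$ as well. Let $f$ and $g$ be Alice's and Bob's functions from (1) in a given cell. By independence,
$$\mathbb Q[\text{free}]=\mathbb E_{\text{cell}\sim\mathbb P}\,\mathbb E_\nu f(x)g(y).$$
Put $b=\rho^k=1+\beta/16$. Since $(b-f(x))(b-g(y))\ge0$, we have $f(x)g(y)\ge b(f(x)+g(y)-b)$. The marginals of $\nu$ are uniform, so (1) gives $\mathbb Q[\text{free}]\ge1-\beta/8$. With (2), this yields
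$$\mathbb Q[\text{accept, free}]\ge\beta/4.\tag{3}$$

Now fix a reducer, and pad its two strings $V,V'$ to $s$ bits. The cell and these strings determine its answer. Given all three, the two inputs are still independent under $\mathbb P$. Hence
$$\mathbb Q[\text{it says yes, free},\ f_V(X)\le S]
=\mathbb E_{\mathbb P}\Big[\mathbf 1_{\text{yes}}\ \mathbb E_\nu\, f_V(x)\mathbf 1_{f_V(x)\le S}\,g_{V'}(y)\Big]\le2Sn^{-k}.$$
Here we used (2) and the fact that $g_{V'}$ has mean at most 1. The same bound holds with $g_{V'}(Y)\le S$ in place of $f_V(X)\le S$.

For the remaining case, define in each cell
$$F(x)=|\Sigma|\,\mathbb P[\text{Alice's marks are free},\ X=x,\ f_V(x)>S\mid\text{cell}],$$
and define $G$ likewise for Bob. Then $F\le f\le2$ and $G\le g\le2$, and Lemma 3.3 bounds their means as required. By independence once more,
$$\mathbb Q[\text{free},\ f_V(X)>S,\ g_{V'}(Y)>S]=\mathbb E_{\text{cell}\sim\mathbb P}\,\mathbb E_\nu F(x)G(y).$$
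Choose the reducer and the cell that maximize $\mathbb E_\nu F(x)G(y)$. A union bound over the reducers in (3) completes the proof. ∎

**Proof of Theorem 3.1.** In Lemma 3.4 we have $\mathbb E_\nu F(x)G(y)\le2\,\mathbb EF=O((S/n)^{k-1})$. Also $Sn^{-k}\le(S/n)^{k-1}$. Thus $M=\Omega((n/S)^{k-1})$. ∎

Taking $k=3$ and $\epsilon=2/3$ shows that the balanced bound of [12] is optimal in this class.

**Corollary 3.5 (of Theorem 3.1).** *In a one-shuffle algorithm for 3-SUM with a plan of at most $\gamma n$ bits, either the number of reducers or the number of words per reducer is $\Omega(n^{2/3})$.*

## 4 3-SUM with Many Monotone Rounds

Let
$$e_k(\epsilon)=\min\{(k-1)(1-\epsilon),\ \lceil k/2\rceil-\epsilon\},$$
so that $e_3(\epsilon)=2(1-\epsilon)$. Sections 4.1 and 4.2 prove the following theorem, and Section 4.3 gives matching algorithms.

**Theorem 4.1.** *A monotone algorithm for $k$-SUM has $\widetilde\Omega(n^{e_k(\epsilon)})$ tasks, whatever its number of rounds.*

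### 4.1 From Records to Tuples

We use the robust sunflower lemma.

**Theorem 4.2 (proved in [16]; see also [4]).** *For every $j\ge1$ there is a constant $C_j$ with the following property. Let $0<p,\eta\le1/2$, and let $Z$ contain each element of a finite universe independently with probability $p$. If $\mathcal F$ is a family of more than $(C_j\log(1/\eta)/p)^j$ sets of size $j$, then some proper subset $\kappa$ of a member of $\mathcal F$ satisfies*
$$\Pr[Z\cup\kappa\text{ contains a member of }\mathcal F]\ge1-\eta.$$

Call a set of items *small* if it has fewer than $k$ elements. We view the planted tuple as a set of $k$ items.

**Lemma 4.3.** *Suppose that a monotone algorithm solves a planted problem. Then each task $t$ can be assigned a family $\mathcal E_t$ of small sets such that:*

1. *for every $\sigma_0$ and $j$, at most $\widetilde O(S)\,(|\Sigma|/n)^j$ members of $\mathcal E_t$ consist of $\sigma_0$ and $j$ further items;*
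2. *with probability at least $\beta/2$, the planted tuple is a union of members of a single family $\mathcal E_t$.*

**Proof.** Let $Z$ contain each of the $k|\Sigma|$ possible items independently with probability $p=n/(2|\Sigma|)$.

*Fixing the coins.* For small $\sigma$, property (b) shows that $Z\cup\sigma$ contains $O(n^{-k})$ solutions in expectation. By a Chernoff bound, it has at most $n$ items per list with probability $1-o(1)$. It is thus a legal no-instance with probability $1-o(1)$.

For given coins, call $\sigma$ *good* if, with probability at least $1/2$ over $Z$, the run on $Z\cup\sigma$ is not overloaded and does not produce **yes**. By Markov's inequality, each small set is good for a $1-o(1)$ fraction of the coins. Call $\tau$ *typical* if the run on $\tau$ alone produces **yes** and all proper subsets of $\tau$ are good. By (a), we can fix the coins so that $\tau$ is typical with probability at least $\beta/2$.

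*Approximating the records.* For a record $g$ and any set $W$ of items, let $h_g(W)=1$ if the run on $W$ produces $g$. This is a monotone function. A *minterm* of a monotone function is a minimal set on which it equals 1.

Call a monotone function $h$ *closed* if every small $\sigma$ with $\Pr[h(Z\cup\sigma)=1]\ge1-\eta$ has $h(\sigma)=1$. To close $h$, repeatedly pick a violating $\sigma$ and set $h$ to 1 on all its supersets.

Order the records by the round to which they are addressed, with **yes** last. We define functions $\tilde h_g$ in this order. Start from the function that equals 1 on $W$ if the mapper produces $g$ from an item of $W$, or if some task $t$ has
$$g\in\Phi_t\big(\{g'\text{ addressed to }t:\ \tilde h_{g'}(W)=1\}\big).$$
Close this function to obtain $\tilde h_g$. By induction, $\tilde h_g$ is monotone and $\tilde h_g\ge h_g$.

There are $n^{O(1)}$ records and small sets, and hence $n^{O(1)}$ closing steps. Choose $\eta=n^{-O(1)}$ so small that, with probability at least $7/8$, we have $h(Z\cup\sigma)=1$ just before every step. For such a $Z$, no step changes the value at any superset of $Z$. By induction again,
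$$\Pr\big[\tilde h_g(W)=h_g(W)\text{ for all }g\text{ and all }W\supseteq Z\big]\ge7/8.\tag{4}$$

Let $\lambda=O(\log n)$ exceed 1 and every $C_j\log(1/\eta)$ with $j<k$. A closed function has at most $(\lambda/p)^j$ small minterms that consist of a given $\sigma_0$ and $j$ further items. Otherwise Theorem 4.2 and closedness would make it 1 on $\sigma_0\cup\kappa$, a proper subset of a minterm.

Group the small minterms by their intersection with a small set $\sigma$. It follows that $Z\cup\sigma$ contains at most $k2^k\lambda^k$ of them in expectation. Put $\Lambda=8k2^k\lambda^k$. Then, for every record $g$,
$$\Pr[Z\cup\sigma\text{ contains more than }\Lambda\text{ small minterms of }\tilde h_g]\le1/8.\tag{5}$$

Let $\mathcal E_t$ consist of the good small sets that are minterms of $\tilde h_g$ for some record $g$ addressed to $t$. For each member $\sigma$, fix one such record $g(\sigma)$.

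*Property 1.* Say that $W$ *exhibits* $\sigma\in\mathcal E_t$ if all of the following hold:

- $\sigma\subseteq W$;
- the run on $W$ is not overloaded and produces $g(\sigma)$;
- $W$ contains at most $\Lambda$ small minterms of $\tilde h_{g(\sigma)}$.

A run that is not overloaded sends $O(S)$ records to $t$. Hence any $W$ exhibits $O(S\Lambda)$ members of $\mathcal E_t$.

By goodness, (4) and (5), the set $Z\cup\sigma$ exhibits $\sigma$ with probability at least $1/2-1/8-1/8=1/4$. Suppose that $\sigma$ consists of $\sigma_0$ and $j$ further items. Conditioned on $Z$ containing those items, $Z\cup\sigma_0$ is distributed as $Z\cup\sigma$. So $Z\cup\sigma_0$ exhibits $\sigma$ with probability at least $p^j/4$. There are therefore $O(S\Lambda p^{-j})$ such members.

*Property 2.* Let $\tau$ be typical. Then $\tilde h_{\mathbf{yes}}(\tau)=1$. For a proper subset $\sigma$, goodness and (4) give some $Z$ with $\tilde h_{\mathbf{yes}}(Z\cup\sigma)=0$, so $\tilde h_{\mathbf{yes}}(\sigma)=0$. Thus $\tau$ is a minterm of $\tilde h_{\mathbf{yes}}$.

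Let $g$ be the first record for which $\tau$ is a minterm of $\tilde h_g$. If the value 1 at $\tau$ came from the mapper or from a closing step, then $\tilde h_g$ would be 1 on a small subset of $\tau$. So $g\in\Phi_t(D)$ for some task $t$, where $D$ is the set of records $g'$ addressed to $t$ with $\tilde h_{g'}(\tau)=1$.

For each $g'\in D$, pick a minterm of $\tilde h_{g'}$ inside $\tau$. By the choice of $g$ it is a proper subset, so it is good and lies in $\mathcal E_t$. On the union of these minterms, all the $\tilde h_{g'}$ with $g'\in D$ equal 1, and so $\tilde h_g$ equals 1. Since $\tau$ is a minterm, the union is $\tau$. ∎

### 4.2 Counting the Tasks

**Proof of Theorem 4.1.** Fix a task $t$. If $\tau$ is a union of members of $\mathcal E_t$, then there is a minimal cover of $[k]$ by proper subsets $P_1,\dots,P_j$ such that $\tau_{P_i}\in\mathcal E_t$ for every $i$. There are $O(1)$ such covers, so we may fix one. Note that $2\le j\le k$.

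By minimality, each $P_i$ has private elements, which lie in no other set of the cover. Order the sets so that $P_j$ has at most $a=\lfloor k/j\rfloor$ private elements. Then $P_1\cup\dots\cup P_{j-1}$ has between $k-a$ and $k-1$ elements.

For $k$-SUM, any $k-1$ coordinates of $\tau$ are independent and uniform. Reveal $\tau_{P_1},\dots,\tau_{P_{j-1}}$ in turn. If $P_i$ brings $b$ new coordinates, then Lemma 4.3(1) bounds the conditional probability of $\tau_{P_i}\in\mathcal E_t$ by $\widetilde O(S/n^b)$. The cover therefore occurs with probability $\widetilde O(n^{-e})$, where
$$e=k-a-(j-1)\epsilon.$$

If $a=1$, then $e\ge(k-1)(1-\epsilon)$. If $a\ge2$, then $(a-2)(j-2)\ge0$ gives $a+j-2\le aj/2\le k/2$, and so
$$e\ge k-(a+j-2)-\epsilon\ge\lceil k/2\rceil-\epsilon.$$
Each task thus covers $\tau$ with probability $\widetilde O(n^{-e_k(\epsilon)})$. The theorem follows from Lemma 4.3(2). ∎

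### 4.3 Matching Algorithms

The two algorithms below use standard ideas: meeting in the middle, and almost linear hashing as in [7]. We include them to show that the exponent is attained inside the monotone class, where a machine cannot sort its input or discard an overfull bucket.

**Theorem 4.4.** *$k$-SUM has a two-round monotone algorithm with $O(n^{\lceil k/2\rceil-\epsilon})$ tasks. For every $\delta>0$, it also has a one-round monotone algorithm with $O(n^{(k-1)(1-\epsilon)+\delta})$ tasks.*

**Proof.** For the first algorithm, put $m=\lceil k/2\rceil$ and hash each list at random into $\lceil n/S^{1/m}\rceil$ parts. Each combination of parts of the first $m$ lists gets a task, which produces the values $x_1+\dots+x_m$. Each combination of parts of the other lists gets a task, which produces the values $x_k-x_{m+1}-\dots-x_{k-1}$. A random function sends each value, labeled by its side, to one of $\lceil n^m/S\rceil$ further tasks. These produce **yes** if a value arrives from both sides. Chernoff bounds give load $O(S)$ everywhere.

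For the second algorithm, let $B=\lceil n^{\delta'}\rceil$ with $0<\delta'<\epsilon/4$. For uniform $\xi,\varphi\in[0,1)$, define
$$H(x)=\lfloor B\,((\xi x+\varphi)\bmod 1)\rfloor.$$
The values of $H$ on distinct integers are uniform and pairwise independent. In a solution, $H(x_1),\dots,H(x_{k-1})$ leave at most $k$ possibilities for $H(x_k)$. Put
$$u=\lceil6/\epsilon\rceil,\qquad L=u+\left\lceil\frac{\log(n/S)}{\log(B/2)}\right\rceil=O(1).$$
Sort the items into $B^L$ buckets by the values of $L$ independent copies of $H$. Give a task to each of the at most $k^LB^{L(k-1)}$ combinations of buckets that can hold a solution. The task searches those buckets.

To bound the load, follow one item's bucket as the $L$ functions are applied in turn. Suppose that it currently has $z>S$ items. By Chebyshev's inequality and a union bound, the next function leaves some part larger than $2z/B$ with probability at most $B^2/S\le n^{-\epsilon/2}$. More than $u$ such failures occur with probability $O(n^{-3})$. Otherwise the final bucket has at most $S$ items. A union bound covers all items.

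Finally, $B^L=O(B^{u+1}n/S)$, so a small enough $\delta'$ gives the claimed count. ∎

After truncating overfull buckets, the second algorithm is also a one-shuffle algorithm with no plan. This gives the remaining $k$-SUM entry of Table 1. Comparing the first algorithm with Theorem 3.1 shows where a second shuffle does help.

**Corollary 4.5.** *For $\epsilon<1/2$, two monotone rounds solve 4-SUM with $O(n^{2-\epsilon})$ tasks. This is polynomially fewer than the $\Omega(n^{3-3\epsilon})$ reducers needed by a one-shuffle algorithm with a plan of at most $\gamma n$ bits.*

## 5 Orthogonal Vectors

The OV algorithm of [12] is a one-shuffle algorithm. It becomes monotone if the sublists are chosen by random hashing. We now show that its exponent is nearly optimal in both classes when the dimension is a large multiple of $\log n$.

**Theorem 5.1.** *Let $c\ge300$. For OV in dimension $\lfloor c\log n\rfloor$, a one-shuffle algorithm with a plan of at most $\gamma n$ bits needs $\Omega(n^{(2-9/\sqrt c)(1-\epsilon)})$ reducers. A monotone algorithm needs $\widetilde\Omega(n^{(2-9/\sqrt c)(1-\epsilon)})$ tasks.*

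Put $K=\lfloor\sqrt{c/3}\rfloor$, $\ell=\lfloor3K\log n\rfloor$, and $\Sigma=\mathbb Z_K^\ell$. Encode each symbol of a string in $\Sigma$ by a unit vector of length $K$, and pad with zeros to dimension $\lfloor c\log n\rfloor$. Two encodings are orthogonal exactly when the strings differ in every position. Let $\nu$ be uniform on these pairs.

This is a planted problem with $k=2$. Property (a) is clear, and (b) holds because $(1-1/K)^\ell\le n^{-4}$. It remains to prove a hypercontractive inequality for $\nu$. Norms below are taken under the uniform distribution.

**Lemma 5.2.** *Let $\theta=2/(K-1)$ and $q=1/(1-\theta)$. For all $F,G:\Sigma\to\mathbb R_{\ge0}$,*
$$\mathbb E_\nu F(x)G(y)\le\|F\|_q\|G\|_q.$$

**Proof.** First let $\ell=1$, and scale so that $\mathbb EF=\mathbb EG=1$. Then
$$\mathbb E_{x\ne y}F(x)G(y)=1+\frac{\mathbb E_x(1-F(x))(G(x)-1)}{K-1}.$$

Put $\phi(u)=u\ln u-u+1\ge0$. We claim that $(1-u)(v-1)\le2\phi(u)+2\phi(v)$ for all $u,v\ge0$. By symmetry, the only case to check is $u<1<v$. With $w=1-u$, Young's inequality gives
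$$w(v-1)\le\phi(v)+e^w-1-w\le\phi(v)+w^2\le\phi(v)+2\phi(u).$$
The last step uses $\phi''\ge1$ on $(0,1]$. Consequently,
$$\mathbb E_{x\ne y}F(x)G(y)\le\exp\big(\theta\,\mathbb E[F\ln F]+\theta\,\mathbb E[G\ln G]\big).$$

Jensen's inequality, applied to the distribution with density $F$, gives $\ln\mathbb EF^q\ge(q-1)\mathbb E[F\ln F]$. That is, $\ln\|F\|_q\ge\theta\,\mathbb E[F\ln F]$. The same holds for $G$, which proves the case $\ell=1$.

For larger $\ell$, condition on the first symbols $x_1,y_1$. By induction, the conditional expectation is at most $\|F(x_1,\cdot)\|_q\|G(y_1,\cdot)\|_q$. Now apply the case $\ell=1$ to these two functions of $x_1$ and $y_1$. ∎

**Proof of Theorem 5.1.** Since $c\ge300$, we have $K-1\ge0.8\sqrt{c/3}$, and hence $2\theta\le9/\sqrt c$. If $F,G:\Sigma\to[0,2]$ have means at most $\alpha\le1$, then Lemma 5.2 gives
$$\mathbb E_\nu F(x)G(y)\le4\alpha^{2-2\theta}\le4\alpha^{2-9/\sqrt c}.\tag{6}$$

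For one-shuffle algorithms, use (6) with $\alpha=O(S/n)$ in Lemma 3.4. Since $Sn^{-2}\le(S/n)^2$, we obtain $M=\Omega((n/S)^{2-9/\sqrt c})$.

For monotone algorithms, small sets have at most one item. By Lemma 4.3(1), the singletons in $\mathcal E_t$ make up a $\widetilde O(S/n)$ fraction of the possible items of each list. By (6), the family contains both planted items with probability $\widetilde O((S/n)^{2-9/\sqrt c})$. Lemma 4.3(2) completes the proof. ∎

Balancing the two resources gives an exponent that tends to the $2/3$ of [12].

**Corollary 5.3 (of Theorem 5.1).** *Consider a one-shuffle algorithm with a plan of at most $\gamma n$ bits, or a monotone algorithm with polylogarithmically many rounds, for OV in dimension $\lfloor c\log n\rfloor$ with $c\ge300$. Either its number of machines or its memory per machine is at least $n^{2/3-O(1/\sqrt c)}$.*
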